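\documentclass[12pt,a4paper]{article}
\usepackage[margin=22mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Def}{Definition}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Ec}{\mathsf{E}_*}
\newcommand{\eps}{\varepsilon}
\newcommand{\htheta}{\hat\theta}

\title{Nearly Efficient Teamwork in Every Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-agent projects in which each agent privately knows a finite capability tree, that is, a process with hidden decisions, chance events and costs. Cs\'oka's second-price mechanism has an efficient truthful equilibrium in this model, but it also has equilibria that lose the whole surplus. For each $\eps>0$, we construct a mechanism that uses no prior and has the following property. For every common prior, every Bayes--Nash equilibrium (subject to integrability) selects and runs the team optimally with probability at least $1-\eps$, and gives each player his truthful expected utility.

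As in Cs\'oka's theorem, the players are risk-neutral, the planner knows the principal's tree, and truthfulness is a quasi-dominant equilibrium. We also assume that, during the project, the players learn about each other only from the public consequences and from the planner. The planner keeps at most $\eps$ in expectation. We show that a mechanism with a quasi-dominant equilibrium can exclude the bad equilibria only by giving up both exact efficiency and exact budget balance.
\end{abstract}

\section{Introduction}

Suppose that the owner of a project, called the principal, has to pick a team of contractors and then coordinate their work. Each contractor alone knows what he can do, what it costs him and how likely it is to succeed. His efforts and his luck stay hidden as well. The others see only the consequences of his work, such as a delivery or the occupation of a shared machine, and these affect their own work.

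Cs\'oka \cite{ET} modeled such a contractor by a \emph{capability tree}. His main theorem says that if the planner knows the principal's tree, then truthful play under a second-price mechanism is efficient and forms a \emph{quasi-dominant equilibrium}. The mechanism is individually rational for the agents and avoids free-riding. No prior over the trees is needed.

That theorem concerns one equilibrium. When the trees are known to the planner, more is true: all equilibria can be made efficient \cite{Robust,CLRT}. When they are private, agents can jointly hide abilities that are useful only together, and nobody gains by revealing his own.

We remove these equilibria at an arbitrarily small cost. We add rare random audits and fair bets to the second-price mechanism. The planner still knows nothing about the agents' trees, not even a bound on their size or their costs. The trees may be correlated, and the players may start with any information about each other that comes from a common prior. Every equilibrium then gives the same expected utilities as truthful play, and is exactly efficient whenever no audit is drawn (Theorem~\ref{main}).

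The result has a price. We work with finite trees, and for the claim about all equilibria we assume that hidden events do not leak and that the players have no side channel. Three properties that are exact in \cite{ET} hold here only up to an error proportional to $\eps$: efficiency, budget balance, and the stability of truthful play under leaks. For a quasi-dominant mechanism, each of these three losses is unavoidable (Theorem~\ref{negative}). As with the second-price mechanism, we obtain neither collusion-resistance nor individual rationality for the principal, and we do not restrict liability or computation.

\section{Example}\label{example}

A project needs one part from agent 1 and one from agent 2. The principal values the pair at 3 and anything less at 0. An agent is either \emph{able}, so that he can make his part at cost 1, or he has the \emph{empty} tree and can do nothing. If both are able, the surplus is 1.

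Suppose that both are able and both claim to be empty. If one of them tells the truth, the project still looks impossible, so his second-price compensation is 0. This is therefore an equilibrium, and its surplus is 0.

\section{The mechanism -- via examples}\label{via}

\paragraph{Audits.} After the reports, the planner occasionally changes the team's objective. In the example, she may announce a fine of 2 unless part 1 is made, and a fee of $1/2$ for hiring agent 1. An able agent 1 now has marginal contribution $2-1-1/2=1/2$, even if agent 2 claims to be empty. He receives this amount if he reported truthfully, and nothing if he claimed to be empty.

\paragraph{Bets.} Rare audits do not make truthfulness a best reply to the lies of others. Let agent $j$ succeed at no cost with probability $p_j$, and let him report $q_j>0$. Let $X_j$ indicate his success, with $X_1$ revealed first, and let the principal's valuation be $X_1X_2$. The second-price mechanism pays agent 2 the amount $q_1q_2+X_1(X_2-q_2)$, whose mean is $p_1p_2+q_2(q_1-p_1)$. If $q_1>p_1$, then agent 2 gains by exaggerating too, and the gain does not shrink when audits become rare.

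We therefore let the players bet against each other at the reported odds. A bet paying $q_1-X_1$ is harmless in expectation to a truthful agent 1, but it is profitable against one who exaggerates.

\paragraph{Secret coins.} The planner cannot produce consequences herself, so she must test each agent with the help of the others, who may be lying. Consider two agents and four steps. With the \emph{plain} trees, agent 1 secretly chooses an element of $\{\emptyset,0,1\}$ at step 1 and outputs it at step 3. Agent 2 does the same at steps 2 and 4. All valuations are 0, including the principal's. The \emph{special} trees each have one more option.
\begin{itemize}
\item Agent 1 may choose \emph{toss}. He then outputs a fair bit drawn at step 3. His valuation is 1 if agent 2 outputs the same bit, and $-1$ otherwise.
\item Agent 2 may choose \emph{copy}. He then repeats the output of agent 1, with valuation 0.
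\end{itemize}
Together these options are worth 1. But toss has no positive expected valuation against a plain agent 2. Copy adds nothing against a plain agent 1 who can tell agent 2 his choice.

To expose copy, the planner gives agent 1 a secret bit, allows no messages, and fines the team unless both agents output that bit. Once copy is reported, toss can be exposed as well. Proposition~\ref{ident}, the main step of the paper, shows that such an unraveling works for arbitrary finite trees.

\section{Related literature and results}

We compare our problem with its nearest relatives.

\medskip\noindent\textbf{Problem A.} \emph{Trees known to the planner.}
Athey and Segal \cite{AS} construct a balanced dynamic mechanism with an efficient equilibrium. Cs\'oka \cite{Robust} and Cs\'oka, Liu, Rodivilov and Teytelboym \cite{CLRT} give each truthful player a guaranteed utility. The guarantees add up to the optimum, so all equilibria are efficient. These mechanisms depend on the initial types, or on a known independent prior for them.

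\medskip\noindent\textbf{Problem B.} \emph{Private trees, one efficient equilibrium.}
This is solved by the main theorem of \cite{ET}. Bergemann and Bojko \cite{BB} allow privately known transition kernels. They show that the team mechanism of \cite{AS} and the dynamic pivot mechanism of \cite{BV} implement efficiency in periodic ex post equilibrium.

\medskip\noindent\textbf{Problem C.} \emph{Private trees, all equilibria.}
This is our problem. Cs\'oka \cite{PF} gives prior-free mechanisms with guarantees that depend only on a player's own type and weight. These bound the welfare of all equilibria and resist collusion, but their sum is in general below the optimum. In the comparison in \cite[Table~1]{Survey}, no mechanism is both prior-free and efficient in all equilibria. For static problems without hidden actions, the theory of virtual implementation \cite{AM,BM} removes unwanted equilibria by lotteries of small probability. Here the agents' later behavior is hidden too, and dominant strategies need not exist \cite[Appendix~A.1]{ET}. We know of no earlier mechanism that approaches the optimum in all equilibria of this model.

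\medskip\noindent\textbf{Borrowed tools.}
Our basic payments, and Lemma~\ref{guarantee} in substance, are from \cite{ET}. So are fair bets on reported events, which there only the principal places. Adding up guarantees is the method of \cite{ET,Robust,CLRT}. Letting agents challenge each other in order to remove bad equilibria under moral hazard goes back to Ma \cite{Ma}. The random fee is the device of Becker, DeGroot and Marschak \cite{BDM}. Chambers and Lambert \cite{CL} elicit dynamic information by random decision problems, and Rahman \cite{Rahman} tests one agent by secretly instructing another. Section~\ref{identsec} uses the sequence form of strategies \cite{vS}.

\section{Definitions, the model and the goals}

\subsection{Capability trees}

Player 0 is the \textbf{principal}, and players $1,\dots,n$ are the \textbf{agents}. There are steps $t=1,\dots,T$. Each step belongs to one player, its \textbf{mover}, and $T_j$ is the set of steps of $j$. There is a finite set $C$ of \textbf{consequences}, with $\emptyset\in C$.

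\begin{Def}
A \textbf{capability tree} $\theta_j$ is a finite rooted tree of depth $T$ with a real \textbf{valuation} at each leaf. At step $t$, the current node moves to a child as follows.
\begin{itemize}
\item If $t\in T_j$, then $j$ takes one of finitely many hidden decisions. Each decision has its own set of children, and nature draws one of them with given probabilities, independently of the past. Each child is labeled by a consequence, which becomes public and contractible.
\item If $t\notin T_j$, then there is one child for each element of $C$, and the mover's consequence selects it.
\end{itemize}
The tree is \textbf{omissible} if $j$ has a do-nothing way of deciding that always produces $\emptyset$ and ends with valuation $0$. In the \textbf{empty tree}, doing nothing is the only option and nothing is random.
\end{Def}

This is the finite version of the model in \cite{ET}. Simultaneous work is represented by placing all the hidden decisions first and their consequences and chance events at later steps.

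Let $v_j$ be the realized valuation of $j$, and let $\|\theta_j\|$ be the largest absolute valuation in $\theta_j$. For a profile $\theta=(\theta_0,\dots,\theta_n)$, let $V(\theta)$ be the largest $\E\sum_jv_j$ that a single controller who sees all nodes can achieve. In a partial profile such as $\theta_{-j}$, $\theta_S$ or $\theta_0$, the missing trees are understood to be empty.

\subsection{The model}

The agents' trees are omissible. The \textbf{planner} knows $C$, the order of the movers and $\theta_0$. She commits to a mechanism, in which she can exchange private messages with the players, reject agents, and prescribe payments. A rejected agent does nothing and gets utility 0. The utility $u_j$ of any other player is $v_j$ plus the net payment to him.

Before the game, each player receives a \textbf{signal} that determines his own tree. The joint distribution of the signals is the \textbf{prior}. It is common to the players, unknown to the planner, and arbitrary except that $\E\|\theta_j\|<\infty$ for all $j$. Signals may include information about other trees, as well as private or shared randomness. Hence it suffices to consider pure measurable strategies.

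Executions are \textbf{private} if, during the game, each player observes only his own tree, the consequences, and what the planner tells him. We assume this unless we speak of \textbf{leaks}, by which we mean any further observation of past events, including talk between players.

\subsection{Goal}

The following is Cs\'oka's definition \cite{ET} in our notation. The game starts with simultaneous first moves, and expectations are conditional on the signals.

\begin{Def}
Let $s^*$ be a strategy profile in which each player uses only the part of his signal that is his own tree. Let $a^*$ be its vector of first moves. Then $s^*$ is a \textbf{quasi-dominant equilibrium} if there are functions $f_j(\theta,a)$, each independent of $a_j$, such that the following hold.
\begin{itemize}
\item[(Q1)] If $j$ plays $s_j^*$ and the first moves of the others are $a_{-j}$, then his expected utility is at least $f_j(\theta,a)$, whatever they do later.
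\item[(Q2)] If $a$ differs from $a^*$ in at most one coordinate, then no strategy profile has expected total utility above $\sum_jf_j(\theta,a)$.
\end{itemize}
\end{Def}

Such an $s^*$ is a Nash equilibrium for every signal profile. Indeed, a deviator $j$ gets at most the total minus the guarantees of the others, and hence at most $f_j(\theta,a^*)$.

We want to keep a quasi-dominant equilibrium. We also want to keep \textbf{individual rationality}, meaning that each agent can secure 0, and to \textbf{avoid free-riding}, meaning that an agent with the empty tree gets 0. The new goal is that every other equilibrium should be as good as the truthful one.

\section{The mechanism}

\subsection{Tasks and audits}

A \textbf{task} $\gamma$ consists of a finite message set $M$, a finite set $\Omega_k$ of coin values with positive probabilities $p_k$ for each player $k$, and a real \textbf{fine} $b(\omega,h)$ for $\omega\in\prod_k\Omega_k$ and $h\in(C\times M)^T$.

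It defines the following team problem. The coins $\omega_k$ are drawn independently, and each player sees only his own. After each step, the mover publishes a message from $M$. The consequences and messages form the \textbf{public history} $h$. A \textbf{policy} of a player gives his decisions and messages as functions of his coin, his current node and the public history. Let
\[
\Phi^\gamma(\theta)=\max_{\text{policies}}\ \E\Big(\sum_kv_k-b(\omega,h)\Big).
\]
If $b=0$, then $\Phi^\gamma(\theta)\le V(\theta)$, with equality when $M$ is large enough for each mover to name his new node.

An \textbf{audit} $\alpha=(\gamma,i,z)$ consists of a task with rational probabilities and rational $b\ge0$, an agent $i$, and a rational \textbf{fee} $z\ge0$. Put $|\alpha|=z+\max b$. Up to renaming, there are countably many audits $\alpha_1,\alpha_2,\dots$.

Fix $0<\eps<1$. The planner will draw a \textbf{mode} $\alpha$, which equals $\alpha_r$ with probability
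\begin{equation}\label{prob}
\eps\,2^{-r}/(1+|\alpha_r|).
\end{equation}
With the remaining probability, which is at least $1-\eps$, the mode is \textbf{regular}. The regular mode has trivial coins, no fine, no fee, and enough messages to name the nodes of the reported trees. For it we put $|\alpha|=0$.

A \textbf{plan} consists of a set of accepted agents and a policy for each player, where the rejected agents have empty trees. Its \textbf{charge} $\beta$ is the fine, plus the fee $z$ if agent $i$ is accepted. Its value is $\E(\sum_kv_k-\beta)$. An omissible tree can imitate the empty one, so the best value in an audit is
\begin{equation}\label{auditvalue}
\Phi^\alpha(\theta)=\max\big\{\Phi^\gamma(\theta)-z,\ \Phi^\gamma(\theta_{-i})\big\}.
\end{equation}
In the regular mode, let $\Phi^\alpha=V$. This bounds the value of every plan and is attained for the reported trees. Let $\bar\Phi$ be the average of $\Phi^\alpha$ over the mode. It is finite because $\E|\alpha|\le\eps$.

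\subsection{The audited second-price mechanism}

\begin{enumerate}
\item \emph{Reports.} The agents simultaneously report omissible trees $\htheta_j$. We put $\htheta_0=\theta_0$.

\item \emph{Plan.} The planner draws the mode and chooses a best plan for $\htheta$. She breaks ties by a fixed measurable rule that accepts as few agents as possible. She announces the mode, the reports and the plan. She draws the coins and tells each remaining player his own. She carries out the policies of the rejected agents herself.

\item \emph{Execution.} The planner keeps a \emph{reported node} in each $\htheta_k$. After his step, the mover privately reports a child of his reported node, labeled by the consequence he produced. The planner publishes the message that his planned policy prescribes there. The other reported nodes follow the consequence. If the mover gives no valid report, his reported node becomes $\bot$ for good. At $\bot$, a fixed default message is published, the planned consequence is $\emptyset$, and the valuation is 0.

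The \textbf{state} $\sigma_t$ consists of all coins, the public history and all reported nodes after step $t$. Let $\kappa(\cdot\mid\sigma)$ be the distribution of the next state according to the reported trees and the plan. Let $\hat v_k$ be the valuation at the final reported node of $k$. Let $Y_t$ be the expectation of $\sum_k\hat v_k-\beta$ when the state evolves from $\sigma_t$ by $\kappa$, and let $\Delta Y_t=Y_t-Y_{t-1}$.

\item \emph{Bets.} Before step $t$, each remaining player other than the mover may secretly place a \textbf{bet}. This is a real function $w(\sigma,\sigma')$ with
\[
\sum_{\sigma'}\kappa(\sigma'\mid\sigma)\,w(\sigma,\sigma')=0\qquad\text{for every }\sigma.
\]
The mover owes him $w(\sigma_{t-1},\sigma_t)$.

\item \emph{Payments.} At the end, the bets are settled and the principal pays $\beta$ to the planner. She pays each accepted agent $j$
\[
-\hat v_j+\sum_{t\in T_j}\Delta Y_t+F_j,\qquad\text{where }F_j=\Phi^\alpha(\htheta)-\Phi^\alpha(\htheta_{-j}).
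\]
\end{enumerate}

The regular mode without bets is the direct version of the second-price mechanism of \cite{ET}.

\subsection{Definitions and notations}

The \textbf{truthful strategy} reports the true tree and the true nodes, follows the planned policy, and never bets.

If $j$ is rejected, then $F_j=0$. His steps are deterministic and as planned, so $\Delta Y_t$ and all bet payments vanish at these steps. Let $B_j$ be the total that $j$ receives on his own bets, and let $L_j$ be the total that he pays on the bets of others. Thus $\sum_jB_j=\sum_jL_j$. Put $F_0=Y_0-\sum_{j\ge1}F_j$. Since $Y_T=\sum_k\hat v_k-\beta$, every remaining player, including the principal, has utility
\begin{equation}\label{util}
u_j=v_j-\hat v_j+\sum_{t\in T_j}\Delta Y_t+F_j+B_j-L_j.
\end{equation}

Let $\Ec$ denote expectation given the signals and the mode, which also fix the reports and the plan. It is a finite sum, and $\Ec Y_0=\Phi^\alpha(\htheta)$. Expected utility means $\E(\Ec u_j)$. An \textbf{equilibrium} is a Bayes--Nash equilibrium in which each $\|\htheta_j\|$ and each bet payment is integrable. No refinement is imposed.

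Finally, define
\[
g_j^\alpha=\Phi^\alpha(\theta_j,\htheta_{-j})-\Phi^\alpha(\htheta_{-j})\quad(j\ge1),
\qquad
g_0^\alpha=\Phi^\alpha(\htheta)-\sum_{j\ge1}F_j,
\]
and let $f_j(\theta,\htheta)$ be the average of $g_j^\alpha$ over the mode.

\section{Results}

Let $\rho(\theta)=\eps\cdot\max\{1,\,V(\theta)-V(\theta_0)\}$.

\begin{Theorem}\label{main}
Suppose that the trees are finite, the planner knows the principal's tree, and executions are private. Then the audited second-price mechanism has the following properties.
\begin{enumerate}
\item[(i)] Take any prior and any equilibrium. For almost every signal profile, the expected total utility is $\bar\Phi(\theta)\ge V(\theta)-\rho(\theta)$, and conditionally on the regular mode it is exactly $V(\theta)$. Given his signal, each player almost surely has the same expected utility as under the truthful profile.
\item[(ii)] The truthful profile is a quasi-dominant equilibrium, and hence an equilibrium for every prior. The mechanism is individually rational for the agents and avoids free-riding.
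\item[(iii)] The planner never pays, and she receives at most $\eps$ in expectation.
\end{enumerate}
With leaks, the truthful profile still satisfies (Q1), and it satisfies (Q2) up to the additive error $\rho(\theta)$.
\end{Theorem}

We do not claim (i) in the presence of leaks. The next theorem shows that none of the three error terms can be removed.

\begin{Theorem}\label{negative}
Consider any mechanism for finite projects in which the planner knows $\theta_0$. Let $s^*$ be a profile in which each player uses only his own tree from his signal, and which is a Nash equilibrium for every profile of trees. Suppose that at least one of the following holds.
\begin{enumerate}
\item[(a)] The expected total valuation under $s^*$ is always $V(\theta)$.
\item[(b)] The payments to the players always sum to zero, and $s^*$ is quasi-dominant.
\item[(c)] The profile $s^*$ remains a Nash equilibrium when an agent can see a past decision of another agent.
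\end{enumerate}
Then some project with two agents, commonly known trees and $V(\theta)=1$ has a Nash equilibrium with total valuation $0$.
\end{Theorem}

The proof is in Appendix~\ref{negsec}. Appendix~\ref{variants} gives two variants of the mechanism in which truthfulness is only required to be a Nash equilibrium for every profile of trees. One is exactly balanced. The other has bounded bets, assuming bounded valuations and a planner who takes part in the bets.

\subsection{Proofs about the audited mechanism}

We state three lemmas and a proposition, deduce Theorem~\ref{main}, and then return to their proofs.

\begin{Lemma}\label{guarantee}
If $j$ is truthful, then $\Ec u_j=g_j^\alpha$ whatever the others do, even with leaks.
\end{Lemma}

For an audit $\alpha=(\gamma,j,z)$, the true and the reported contributions of agent $j$ are
\[
d=\Phi^\gamma(\theta_j,\htheta_{-j})-\Phi^\gamma(\htheta_{-j}),\qquad
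\hat d=\Phi^\gamma(\htheta)-\Phi^\gamma(\htheta_{-j}).
\]
Both are nonnegative. The \textbf{selection loss} of $j$ is $\lambda_j^\alpha=\max\{z-d,0\}$ if he is accepted, and $\lambda_j^\alpha=\max\{d-z,0\}$ if he is rejected. For all other modes, and for $j=0$, put $\lambda_j^\alpha=0$. Let $\bar v$ be the largest of the numbers $\|\theta_k\|$ and $\|\htheta_k\|$.

\begin{Lemma}\label{upper}
For every strategy profile and every player $j$, there is a way for $j$ to bet, with total winnings $D_j$, such that
\[
\Ec(u_j-B_j+L_j)\le g_j^\alpha-\lambda_j^\alpha+\Ec D_j.
\]
Each of these bets is at most $4\big((n+1)\bar v+|\alpha|\big)$ in absolute value.
\end{Lemma}

\begin{Lemma}\label{fee}
If $\lambda_j^\alpha=0$ for all agents $j$ and all audits $\alpha$, then
\begin{equation}\label{local}
\Phi^\gamma(\theta_j,\htheta_{-j})=\Phi^\gamma(\htheta)\qquad\text{for every agent $j$ and every task $\gamma$.}
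\end{equation}
\end{Lemma}

Call $\theta$ and $\htheta$ \textbf{interchangeable} if, for each task $\gamma$ and each set $S\ni0$ of players, $\Phi^\gamma(\zeta_S)$ is the same for all profiles $\zeta$ with $\zeta_k\in\{\theta_k,\htheta_k\}$.

\begin{Proposition}\label{ident}
If \eqref{local} holds, then $\theta$ and $\htheta$ are interchangeable.
\end{Proposition}

In words, if correcting one report never changes the value of a task, then neither does correcting all of them.

\begin{proof}[Proof of Theorem~\ref{main}]
Part (iii) follows from $0\le\beta\le|\alpha|$ and \eqref{prob}. Rejecting every agent gives $\Phi^\alpha(\theta)\ge V(\theta_0)-|\alpha|$, so
\[
V(\theta)-\Phi^\alpha(\theta)\le(1+|\alpha|)\max\{1,V(\theta)-V(\theta_0)\}.
\]
By \eqref{prob}, $\bar\Phi(\theta)\ge V(\theta)-\rho(\theta)$.

Fix any strategy profile, the signals and the mode. Since executions are private, a player's decisions and the messages generated by his reports are functions of his coin, his node and the public history. So the actual play is a plan for the true trees, and
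\begin{equation}\label{total}
\Ec\sum_ju_j=\Ec\Big(\sum_jv_j-\beta\Big)\le\Phi^\alpha(\theta).
\end{equation}

\emph{Proof of (ii).} Lemma~\ref{guarantee} gives (Q1). Suppose that $\htheta$ differs from $\theta$ at most for agent $i$. Then $g_j^\alpha=F_j$ for every other agent $j$, so
\[
\sum_jg_j^\alpha=\Phi^\alpha(\htheta)-F_i+g_i^\alpha=\Phi^\alpha(\theta_{-i})+g_i^\alpha=\Phi^\alpha(\theta).
\]
Together with \eqref{total}, this gives (Q2). With leaks, the expected total utility is still at most $V(\theta)\le\bar\Phi(\theta)+\rho(\theta)$, which proves the last sentence of the theorem. For an agent, $g_j^\alpha\ge0$, with equality if his tree is empty. This gives individual rationality and excludes free-riding.

\emph{Proof of (i).} Fix an equilibrium. A player who switches to the truthful strategy does not change the reports of the others. So Lemma~\ref{guarantee} gives
\begin{equation}\label{lower}
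\E u_j\ge\E g_j^\alpha.
\end{equation}

Player $j$ could also replace his bets by $c$ times those of Lemma~\ref{upper}, for any real $c$, and otherwise act exactly as before. Bets are secret, so this changes nothing except his winnings. Hence $\E B_j\ge c\,\E D_j$ for all $c$. Both expectations are finite, so $\E D_j=0$.

Now sum Lemma~\ref{upper} over the players. Since $\sum_jB_j=\sum_jL_j$, we get
\[
\sum_j\E u_j\le\sum_j\E g_j^\alpha-\sum_j\E\lambda_j^\alpha.
\]
Therefore \eqref{lower} is an equality and $\E\lambda_j^\alpha=0$ for every $j$. There are countably many audits, each has positive probability, and the mode is independent of the signals. So for almost every signal profile, the selection losses vanish in all audits at once. By Lemma~\ref{fee} and Proposition~\ref{ident}, $\theta$ and $\htheta$ are then interchangeable.

It follows that each $g_j^\alpha$ has the value it would have under truthful reports. For audits this uses \eqref{auditvalue}. For the regular mode, take a task with $b=0$ and enough messages for both the true and the reported trees. Thus $\E u_j=\E f_j(\theta,\theta)$, which is the truthful expected utility. The same holds conditionally on the signal of $j$. Indeed, he can switch to truthfulness on any measurable set of signals, so \eqref{lower} holds conditionally, and the two sides have equal means.

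Finally, $\E\sum_ju_j=\E\sum_jf_j(\theta,\theta)=\E\,\Phi^\alpha(\theta)$. So \eqref{total} is almost surely an equality, in every mode.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{guarantee}]
If $j$ is rejected, then $u_j=0=F_j=g_j^\alpha$. Otherwise $v_j=\hat v_j$ and $B_j=0$. At each step of $j$, the state moves according to $\kappa$, conditionally on the entire past. So $\Delta Y_t$ and all bets against him have mean zero. By \eqref{util}, $\Ec u_j=\Ec F_j=g_j^\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{upper}]
If $j$ is rejected, take $D_j=0$. The left side is 0, and $g_j^\alpha\ge\lambda_j^\alpha$ by \eqref{auditvalue} and $g_j^\alpha\ge0$.

Otherwise, consider the following \emph{imaginary run}. Player $j$ has his true tree and uses his actual strategy, with his actual signal and the actual announcement. At the steps of the others, the state moves according to $\kappa$. Let $Q_t$ be the expectation of
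\[
v_j+\sum_{k\ne j}\hat v_k-\beta
\]
when the imaginary run continues from $\sigma_t$ and from the private history of $j$ after step $t$. Player $j$ can compute $Q_t$ as a function of $\sigma_t$. Put $\Delta Q_t=Q_t-Q_{t-1}$.

For $t\in T_j$, the real and the imaginary transitions agree, so $\Ec\Delta Q_t=0$. For $t\notin T_j$, given the earlier private history of $j$, the difference $\Delta Q_t-\Delta Y_t$ is a function of $(\sigma_{t-1},\sigma_t)$ with mean zero under $\kappa$. Extended by 0 to states incompatible with that history, it is a bet, and it satisfies the stated bound. Let
\[
D_j=\sum_{t\notin T_j}(\Delta Q_t-\Delta Y_t).
\]
Since $Q_T=v_j-\hat v_j+Y_T$, equation \eqref{util} becomes
\[
u_j-B_j+L_j=Q_0-Y_0+F_j+\sum_{t\in T_j}\Delta Q_t+D_j.
\]

The imaginary run is a plan for $(\theta_j,\htheta_{-j})$ in which $j$ is not rejected. Hence $\Ec Q_0\le\Phi^\alpha(\theta_j,\htheta_{-j})$. If $\alpha=(\gamma,j,z)$, then the fee is paid, so by \eqref{auditvalue} we even have
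\[
\Ec Q_0\le\Phi^\gamma(\theta_j,\htheta_{-j})-z=\Phi^\alpha(\theta_j,\htheta_{-j})-\lambda_j^\alpha.
\]
It remains to note that $\Phi^\alpha(\theta_j,\htheta_{-j})+\Ec(F_j-Y_0)=g_j^\alpha$, both for the agents and for the principal.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{fee}]
First let $\gamma$ have rational data and $b\ge0$. In the audit $(\gamma,j,z)$, agent $j$ is accepted if $\hat d>z$ and rejected if $\hat d<z$. If $d\ne\hat d$, then a rational $z$ strictly between them gives a positive selection loss. So $d=\hat d$, which is \eqref{local}. Both sides of \eqref{local} are continuous in the coin probabilities and in $b$, and they change equally when a constant is added to $b$. So \eqref{local} holds for all tasks.
\end{proof}

\section{Proof of interchangeability}\label{identsec}

We prove Proposition~\ref{ident}. First we use large fines and induction on time to show that the true and the reported trees can produce the same public behavior. Then we use a rare coin value to show that this behavior has the same cost in both.

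\paragraph{Notations.} Fix the message set $M$. Histories are elements of $(C\times M)^t$ with $0\le t\le T$.

Consider a tree of player $k$ and a policy that uses no coin. For a history $h$, run the tree with the outputs of the other players fixed as in $h$. Let $x(h)$ be the probability that the outputs of $k$ also agree with $h$. For $h$ of length $T$, let $y(h)$ be the expectation of $v_k$ times the indicator of this event. Then $x$ does not change at the steps of others and does not increase along a history. Also, $x(h)=0$ implies $y(h)=0$.

Let $K(\theta_k)$ be the convex hull of the finitely many pairs $(x,y)$. Its points correspond to randomized policies. Allowing these does not change the value of a task.

A \emph{configuration} is a choice of $(x_k^a,y_k^a)$ in the polytope of player $k$, for every $k$ and every coin value $a\in\Omega_k$. Given the coins $\omega$, the probability of $h$ is
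\[
Z(\omega,h)=\prod_kx_k^{\omega_k}(h).
\]
With $\bar x_l=\sum_ap_l(a)x_l^a$, the expected total valuation is
\begin{equation}\label{W}
W=\sum_k\sum_{a\in\Omega_k}p_k(a)\sum_{|h|=T}y_k^a(h)\prod_{l\ne k}\bar x_l(h).
\end{equation}

Let $R$ be the set of histories $h$ such that, for every $k$, some $(x,y)\in K(\htheta_k)$ has $x(h)>0$. It contains the empty history and is closed under taking prefixes. Let $H_k$ be the set of one-step extensions of members of $R$ whose last step belongs to $k$. Let $H_k^t$ consist of those of length at most $t$. Let $P_k$ and $P_k^t$ be the projections of $K(\htheta_k)$ to the coordinates $x(h)$ with $h\in H_k$ and $h\in H_k^t$, respectively.

For $h\in R$, the number $x_k(h)$ equals the value of $x_k$ at the longest prefix of $h$ that ends with a step of $k$. So it is a coordinate in $H_k^{|h|}$, or the constant 1 if there is no such prefix.

In Steps 1--3 we fix an agent $j$ and compare two \emph{systems}: the trees $\htheta$ and the trees $(\theta_j,\htheta_{-j})$.

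\bigskip\noindent\textbf{Step 1.} \emph{For any coins and any linear functions $\ell_1,\dots,\ell_r,\ell$ of $Z$, the lexicographic maximum of $(\ell_1,\dots,\ell_r,W+\ell)$ is the same in both systems.}

\smallskip
Every linear function of $Z$ equals $-\E b$ for some fine $b$. This is because all coin values have positive probability, and the probability of a history is the sum of those of its full extensions. By \eqref{local}, the maximum of
\[
c^r\ell_1+\dots+c\,\ell_r+W+\ell
\]
is therefore the same in both systems for every $c$. Each pair $(Z,W)$ is a convex combination of the finitely many pairs given by deterministic policies. So for all large $c$, this maximum is the polynomial in $c$ whose coefficients form the lexicographic maximum. The two polynomials coincide, and hence so do their coefficients.

\bigskip
Now let $\Omega_k$ be the set of vertices of $P_k$, and give $j$ one more coin value $*$. The probabilities are arbitrary positive numbers for the moment.

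A vertex $a$ of $P_k$ is \emph{$t$-extreme} if its restriction to $H_k^t$ is a vertex of $P_k^t$. Every vertex of $P_k^t$ arises in this way, since its preimage is a face of $P_k$. In each system, let $\mathcal F_t$ be the set of configurations such that
\[
x_k^a=a\text{ on }H_k^s\qquad\text{for all $k$, all $s\le t$ and all $s$-extreme $a\in\Omega_k$.}
\]
These conditions concern each pair $(k,a)$ separately, and there is none for $*$.

\bigskip\noindent\textbf{Step 2.} \emph{For every $t$, the projection of $K(\theta_j)$ to $H_j^t$ is $P_j^t$. Moreover, there are linear functions $\ell_1,\dots,\ell_t$ of $Z$ whose lexicographic maximizers are exactly $\mathcal F_t$, in both systems.}

\smallskip
For $t=0$ there is nothing to prove. Assume the claim for $t-1$, and let $m$ be the mover of step $t$. For $k\ne m$ we have $H_k^t=H_k^{t-1}$, so $\mathcal F_t$ adds no condition for $k$.

Let $e\in H_m^t$ extend $h\in R$. For $k\ne m$, the number $x_k(e)=x_k(h)$ is a coordinate in $H_k^{t-1}$ or the constant 1. Since $h\in R$, it is positive at some vertex of $P_k^{t-1}$. So there is a $(t-1)$-extreme $a_k$ for which $x_k^{a_k}(e)$ equals a constant $c_k>0$ throughout $\mathcal F_{t-1}$. Hence, for every $a\in\Omega_m$,
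\begin{equation}\label{linear}
x_m^a(e)=Z\big((a,a_{-m}),e\big)\Big/\prod_{k\ne m}c_k\qquad\text{on }\mathcal F_{t-1}.
\end{equation}
The right side is the same linear function of $Z$ in both systems.

Suppose that $m=j$. By \eqref{linear} and Step 1, every linear function of $x_j^*|_{H_j^t}$ has the same maximum over $\mathcal F_{t-1}$ in both systems. The coin value $*$ is unconstrained. So the projections of $K(\theta_j)$ and $K(\htheta_j)$ to $H_j^t$ have the same support function, and are equal. If $m\ne j$, they are equal by the induction hypothesis.

For each $t$-extreme $a\in\Omega_m$, choose a linear function $\psi_a$ whose unique maximizer on $P_m^t$ is the restriction of $a$. Let $\ell_t$ be $\sum_a\psi_a(x_m^a|_{H_m^t})$, written as a function of $Z$ by \eqref{linear}. The condition that $x_m^a=a$ on $H_m^t$ is feasible in both systems, and it implies the earlier conditions on that coin value. So all terms of $\ell_t$ can be maximized together within $\mathcal F_{t-1}$, and the maximizers are exactly $\mathcal F_t$. This completes the induction.

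\bigskip
Thus $K(\theta_j)$ projects onto $P_j$. On $\mathcal F_T$, we have $x_k^a=a$ on $H_k$ for every vertex $a$, and every coordinate of $x_j^*$ in $H_j$ is linear in $Z$.

Next we check that only histories in $R$ matter. If $e\in H_k\setminus R$, then the coordinate $e$ vanishes on $P_k$, because for every $l\ne k$ some point of $K(\htheta_l)$ has $x(e)>0$. Every history outside $R$ has such a prefix $e$, for some $k$. Therefore, whenever all projections lie in the sets $P_k$, histories outside $R$ contribute nothing to $Z$ or $W$.

For $x\in\prod_lP_l$, define
\[
U_k(x)=\max\Big\{\sum_{h\in R,\,|h|=T}y(h)\prod_{l\ne k}x_l(h)\ :\ (x',y)\in K(\theta_k),\ x'|_{H_k}=x_k\Big\}.
\]
The feasible set is nonempty, since Step 2 applies to every agent and $\theta_0=\htheta_0$. Define $\hat U_k$ in the same way from $\htheta_k$. As values of linear programs, these functions are concave and continuous in $x_k$. For fixed $x_k$, each is a maximum of finitely many functions that are affine in each of the other arguments.

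By \eqref{W}, the largest $W$ compatible with given projections $x_k^a\in P_k$ is
\begin{equation}\label{best}
\sum_k\sum_ap_k(a)\,U_k(x_k^a,\bar x_{-k}),
\end{equation}
with $\hat U_k$ in place of $U_k$ for the players who have their reported trees.

\bigskip\noindent\textbf{Step 3.} \emph{We have $U_j=\hat U_j$.}

\smallskip
For $k\ne j$, fix $x_k$ in the relative interior of $P_k$. Choose positive coin probabilities with $\sum_ap_k(a)a=x_k$. If the average behavior of $j$ is $\xi\in P_j$, then on $\mathcal F_T$ the other players contribute
\[
\Gamma(\xi)=\sum_{k\ne j}\sum_ap_k(a)\,\hat U_k(a,\xi,x_{-j-k})
\]
to \eqref{best}, where $a$ is in position $k$ and $\xi$ is in position $j$. This function is the same in both systems, and it is a maximum of finitely many affine functions. So there is a point $\xi^0$ in the relative interior of $P_j$, and an affine function $A$, such that $\Gamma=A$ on a neighborhood of $\xi^0$ in $P_j$.

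Write $\xi^0=\sum_aq(a)a$ as a convex combination of all vertices with positive weights. Give the coin value $a$ of player $j$ probability $(1-\delta)q(a)$, and give $*$ probability $\delta$. If $x_j^*$ projects to $\xi$, then the average behavior of $j$ is $(1-\delta)\xi^0+\delta\xi$. For small $\delta>0$, this lies in the neighborhood for every $\xi\in P_j$.

Let $\psi$ be any linear function on $P_j$. On $\mathcal F_T$, the quantity $\delta(\psi-A)(\xi)$ is a linear function of $Z$. Its constant term causes no difficulty, because $Z=1$ at the empty history. By \eqref{best}, the maximum of $W+\delta(\psi-A)(\xi)$ over $\mathcal F_T$ in the system $(\theta_j,\htheta_{-j})$ is
\[
(1-\delta)\Big(A(\xi^0)+\sum_aq(a)U_j(a,x_{-j})\Big)+\delta\max_{\xi\in P_j}\big(U_j(\xi,x_{-j})+\psi(\xi)\big).
\]
In the system $\htheta$, the same formula holds with $\hat U_j$. By Steps 1 and 2, the two expressions agree for all small $\delta>0$. They are affine in $\delta$, so they also agree at $\delta=1$:
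\[
\max_{\xi\in P_j}\big(U_j(\xi,x_{-j})+\psi(\xi)\big)=\max_{\xi\in P_j}\big(\hat U_j(\xi,x_{-j})+\psi(\xi)\big).
\]
A continuous concave function on a polytope is determined by these maxima over all $\psi$. Hence $U_j(\cdot,x_{-j})=\hat U_j(\cdot,x_{-j})$. Continuity in $x_{-j}$ extends this to the boundary.

\bigskip\noindent\textbf{Step 4.} \emph{The profiles are interchangeable.}

\smallskip
We have shown that, for every player $k$, the true and the reported trees have the same projection $P_k$ and the same function $U_k$. Take any task with message set $M$, any $S\ni0$, and any $\zeta$ with $\zeta_k\in\{\theta_k,\htheta_k\}$. An agent $k\notin S$ has the empty tree. By omissibility, his possible projections form a subset of $P_k$, and his valuation is 0.

So $\Phi^\gamma(\zeta_S)$ is the maximum, over the feasible projections, of the terms of \eqref{best} with $k\in S$, minus $\E b$. The expected fine depends only on the projections, because histories outside $R$ have probability 0. Neither the feasible set nor the objective depends on $\zeta$. Since $M$ was arbitrary, Proposition~\ref{ident} follows. \qed

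\appendix

\section{Negative results and counterexamples}\label{negsec}

\begin{proof}[Proof of Theorem~\ref{negative}]
\emph{Cases (a) and (b).} Use the project of Section~\ref{example}. We first show that if only one agent is able, then under $s^*$ he almost surely makes no part. In case (a), this is required by efficiency. In case (b), conditions (Q1) and (Q2) with $a=a^*$ show that $s^*$ maximizes the expected total utility. By budget balance, this total is minus the probability that the part is made, and doing nothing achieves 0.

Now let both agents be able, and let everyone play as $s^*$ prescribes for two empty agents. The total valuation is 0. The principal faces the same behavior as with two empty agents, so she cannot gain by deviating.

A deviating agent gets at most his $s^*$-utility in the project where he alone is able. He makes no part there, so an empty agent could imitate that strategy and obtain the same utility. Hence this utility is at most his $s^*$-utility when both agents are empty, which is what he gets without deviating.

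\emph{Case (c).} Use the plain and special trees of Section~\ref{via}. Let both agents be special, so that $V=1$, and let everyone play as $s^*$ prescribes for the plain trees. The total valuation is 0, and again the principal cannot gain.

A plain agent 2 who sees the decision of agent 1 can reproduce any strategy of a special agent 2. He replaces copy by the choice he has seen. By (c), this is not profitable.

A plain agent 1 can reproduce the distribution of payments under any strategy of a special agent 1. He replaces toss by a bit that he draws privately at step 1 and then ignores until step 3. This is not profitable either. The valuation of toss adds at most 0 in expectation, because the output of agent 2 is fixed before the bit is drawn. So the profile is a Nash equilibrium, even with private executions.
\end{proof}

\section{Variants of the mechanism}\label{variants}

The assumptions of Theorem~\ref{main} remain in force. We do not claim quasi-dominance for either variant.

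\subsection{Exact budget balance}

Let $\beta_t$ be the expectation of $\beta$ when the state evolves from $\sigma_t$ by $\kappa$, and let $\Delta\beta_t=\beta_t-\beta_{t-1}$. The planner now passes the whole charge on. The principal receives $\beta_0+\sum_{t\notin T_0}\Delta\beta_t$, and the accepted agent with the smallest index receives $\sum_{t\in T_0}\Delta\beta_t$. If no agent is accepted, there are no payments, and a truthful principal maximizes her own expected valuation.

\begin{Proposition}
This variant is exactly balanced, and the truthful profile is a Nash equilibrium for every profile of trees. For every prior, every equilibrium has expected total utility at least $\E\big(V(\theta)-\rho(\theta)\big)$.
\end{Proposition}

\begin{proof}
Each $\Delta\beta_t$ goes to a player other than the mover, and it has mean zero under $\kappa$. If all players except $j$ are truthful, then $L_j=0$, and $B_j$, $D_j$ and the increments received by $j$ have mean zero. The principal cannot influence $\beta_0$. So Lemmas~\ref{guarantee} and~\ref{upper} show that truthfulness is a best reply.

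For the last claim, replace $g_0^\alpha$ by $g_0^\alpha+\Ec\beta_0$ if some agent is accepted, and by $V(\theta_0)$ otherwise. Neither replacement decreases it. A player secures his $g_j^\alpha$ by playing truthfully and also betting $-\Delta\beta_t$ whenever he is to receive $\Delta\beta_t$. The inequality of Lemma~\ref{upper} remains valid if these increments are added to $D_j$. When the principal is alone, she can secure $V(\theta_0)$ and cannot get more.

The proof of Theorem~\ref{main}(i) now shows that $\theta$ and $\htheta$ are almost surely interchangeable. Hence the guarantees add up to at least $\E\bar\Phi(\theta)$.
\end{proof}

\subsection{Bounded bets and approximate equilibria}

Unbounded bets exclude some profiles by leaving a player without a best reply. Devices of this kind are open to the criticism of Jackson \cite{Jackson}. They can be avoided if all true and reportable trees have valuations in a known interval $[-v_{\max},v_{\max}]$.

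Limit each bet to $4\big((n+1)v_{\max}+|\alpha|\big)$ in absolute value. Let the mover pay each bet twice, once to the bettor and once to the planner. The planner may now have to pay when a bet is placed, so Theorem~\ref{main}(iii) does not carry over. An \emph{$\eta$-equilibrium} is a profile in which no player can gain more than $\eta$ in expectation.

\begin{Proposition}
In this variant, the truthful profile is a Nash equilibrium for every profile of trees. For every prior, every equilibrium has expected total valuation at least $\E\big(V(\theta)-\rho(\theta)\big)$.

If the true and reportable trees come from a fixed finite set, then there is a constant $c$, independent of the prior, such that every $\eta$-equilibrium has expected total valuation at least $\E\big(V(\theta)-\rho(\theta)\big)-c\eta$.
\end{Proposition}

\begin{proof}
Lemma~\ref{guarantee} is unchanged. Lemma~\ref{upper} holds with $2L_j$ in place of $L_j$, and its bets are within the limit. Against truthful players, $L_j=0$ and $\Ec B_j=\Ec D_j=0$, so truthfulness is a best reply.

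In an $\eta$-equilibrium,
\[
\E u_j\ge\E g_j^\alpha-\eta,\qquad\E B_j\ge\max\{0,\E D_j\}-\eta.
\]
Summing Lemma~\ref{upper} gives
\[
\sum_j\E(u_j+B_j)\le\sum_j\E\big(g_j^\alpha-\lambda_j^\alpha+D_j\big),
\]
and therefore $\sum_j\E\lambda_j^\alpha\le2(n+1)\eta$. Since $\sum_jv_j=\sum_j(u_j+B_j)+\beta$, we also have
\[
\E\sum_jv_j\ge\E\sum_jf_j(\theta,\htheta)-2(n+1)\eta.
\]
The sum $\sum_jf_j(\theta,\htheta)$ is bounded, and it equals $\bar\Phi(\theta)$ when $\theta$ and $\htheta$ are interchangeable. If $\eta=0$, they are interchangeable almost surely, and the bound for exact equilibria follows.

For a pair $(\theta,\htheta)$ that is not interchangeable, the average of $\sum_j\lambda_j^\alpha$ over the mode is positive, by Lemma~\ref{fee} and Proposition~\ref{ident}. If there are finitely many pairs, these averages are at least some $\lambda>0$. Then such pairs have probability at most $2(n+1)\eta/\lambda$, which gives the last claim.
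\end{proof}

\end{document}
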